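# Level Sets Without Irrelevant Stationary Points for Low-Dimensional Multiquadric Networks on Realizable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition algorithms for training radial basis function networks are known to converge to stationary points. In this article we give conditions under which those points have almost zero test error. The data come from a teacher network with $m$ multiquadric units and weights of arbitrary signs. The input density is positive and Lipschitz near the teacher centers, and heavy tailed if the dimension $n$ is even.

We first study the expected error with shape parameter zero. In every dimension, a stationary point with sufficiently dense centers has error of the order of the regularization parameter $\epsilon$. For $n\le 3$, the same holds for every stationary point below an error threshold that does not depend on the size of the network or on $\epsilon$. For evenly spread teachers with comparable weights, one least-squares step crosses this threshold with $O(m^{(2n+2)/(n+2)})$ unsupervised centers. No smaller order removes all irrelevant stationary points from the resulting level set.

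As a consequence, for $n\le3$, a small shape parameter and a large sample, the unmodified decomposition algorithms reach test error $O(\epsilon)$ with a number of centers independent of $\epsilon$.

## 1 Introduction

The radial basis function (RBF) networks studied here compute

$$y_\sigma(x;w,c)=\sum_{i=1}^M w_i\,\phi_\sigma(x-c_i),\qquad \phi_\sigma(x)=(\|x\|^2+\sigma)^{\beta/2},$$

with input $x\in\mathbb R^n$, weights $w_i\in\mathbb R$, centers $c_i\in\mathbb R^n$ and shape parameter $\sigma\ge0$. The exponent $\beta=1$ gives the multiquadric, and $\beta=-1$ the inverse multiquadric.

The centers can be fixed without looking at the targets (Moody & Darken, 1989), or trained together with the weights (Poggio & Girosi, 1990). The first choice leaves a linear problem but may need many units. The second leads to a nonconvex problem.

For the second, Buzzi, Grippo, and Sciandrone (2001) introduced three algorithms that alternate an exact least-squares step in $w$ with descent steps in $c$. They proved that all limit points are stationary, and they tested the methods on multiquadrics with small $\sigma$, starting from unsupervised centers. They also suggested that the exact step in $w$ might keep training away from irrelevant local minimizers.

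We prove a version of this suggestion for data generated by a teacher network with $m$ units. Call a stationary point *irrelevant* if its error does not vanish with the regularization parameter $\epsilon$. For the multiquadric, under the assumption on the inputs stated in section 2, the results are as follows. The first two concern the expected error at $\sigma=0$.

1. In every dimension, no irrelevant stationary point has centers that are dense on the scale of the teacher's separation. For an evenly spread teacher, $O(m)$ centers can be this dense.

2. For $n\le3$, all irrelevant stationary points lie above an error threshold that does not depend on $M$ or $\epsilon$. For evenly spread teachers with comparable weights, the first least-squares step lands below the threshold when $M$ is a large multiple of $m^{4/3}$, $m^{3/2}$ or $m^{8/5}$, for $n=1,2,3$. For such teachers, both the threshold and these exponents are sharp in order.

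3. For $n\le3$, small $\sigma>0$ and a large noisy sample, the three algorithms therefore reach test error $O(\epsilon)$ with a network whose size does not depend on $\epsilon$.

The restriction $n\le3$ is a case of the condition $1<\beta+n/2<3$. This condition also covers the inverse multiquadric for $n=5,6,7$, and it allows an interval of exponents in every dimension.

Many global results on training hidden units let the width tend to infinity. Examples are Chizat and Bach (2018), Javanmard, Mondelli, and Montanari (2020) for RBF networks, and Barboni, Peyré, and Vialard (2025) for exact elimination of the weights. Recent results at finite width treat positive weights and units described by one parameter, such as planar ReLU features (Zimmermann, Balakin, Grillo, & Loho, 2026) and univariate Gaussian mixtures ("Global convergence of EM," 2026). Others describe a basin around the solution (Michelena, Ferreira Da Costa, & Picheral, 2026).

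Two lines of work are closest to ours. Chizat (2022) combined a dense initialization with a local analysis, for a particular gradient method and under a nondegeneracy assumption on the solution. Zhou, Ge, and Jin (2021) and Zhou and Ge (2024) proved convergence below a polynomially small loss for ReLU-type units with Gaussian inputs.

We take from these works the plan of entering a good level set from a dense start. Our results need no nondegeneracy or sign assumption, apply to any method that decreases the error after one least-squares step and approaches stationary points, and come with matching lower bounds. The main tool is a localized dilation identity, in the spirit of Pohozaev (1965).

Section 2 fixes the setting. Section 3 treats dense centers, section 4 the level set of the least-squares step, and section 5 the training algorithms. Section 6 lists what remains open. The dilation identity is derived in appendix A, and the propositions are proved in appendixes B and C.

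## 2 Setting and Notation

Let $\beta\notin\{0,2,4,\dots\}$, and put

$$\alpha=n+\beta,\qquad s=\beta+n/2 .$$

We assume throughout that $s>1$, so that $\phi=\phi_0$ and its gradient are locally square integrable. We also assume the following throughout, with $D=[0,1]^n$.

**Condition 1.** *The inputs have a bounded density $\rho$ with $\int(1+\|x\|)^{4\beta}\rho\,dx<\infty$, which is positive and Lipschitz on a neighborhood of $D$. If $\alpha$ is not an even integer, then also*

$$\int(1+\|x\|)^{-2(n+\alpha)}\rho(x)^{-1}\,dx<\infty. \tag{2.1}$$

For the multiquadric in odd dimension, a Gaussian density or a uniform density on a larger cube is admissible. For $n=2$, an example is Student's density with five degrees of freedom.

The teacher is

$$t_\sigma(x)=\sum_{j=1}^m a_j\phi_\sigma(x-z_j),\qquad 0<a\le|a_j|\le1 .$$

Its centers lie in $D$, at distance at least $\Delta>0$ from each other and from the boundary of $D$. For a finite set $X$, let

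$$h(X)=\max_{x\in D}\operatorname{dist}(x,X\cap D).$$

The ratio $q=h(z)/\Delta\in[1,\sqrt n/\Delta]$ measures how unevenly the teacher is spread. By *evenly spread with comparable weights* we mean that $q$ and $1/a$ are bounded.

The test error and the regularized expected error are

$$F_\sigma(w,c)=\int (y_\sigma-t_\sigma)^2\rho\,dx,\qquad E=F+\epsilon(\|w\|^2+\|c\|^2),$$

where $F=F_0$ and $0\le\epsilon\le1$. The centers $c_i$ are unconstrained and may coincide. We use the residual

$$S=\epsilon+\epsilon^2\|w\|^2+\|\nabla E\|\,(1+\|w\|+\|\nabla E\|).$$

At a stationary point, $S\le\epsilon(1+E)$.

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $n,\beta,\rho$. Small positive constants of the same kind are denoted by $\theta$, with indices or primes. Comparing volumes gives $(q\Delta)^{-n}\lesssim m\lesssim\Delta^{-n}$. Finally, $K$ denotes a polynomial in $Q=M/(a\Delta)$. It depends only on $n,\beta,\rho$ and may change from line to line.

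## 3 Stationary Points with Dense Centers

A model case motivates the analysis. Take one teacher unit at the origin, replace $\rho$ by 1, and suppose that the error is finite. Since $\phi$ is homogeneous, $F(w,\lambda c)=\lambda^{2s}F(w,c)$. Contracting the centers therefore decreases any positive error at first order.

With several teacher units, we contract a small ball around each of them. This creates error terms where the balls are cut off. When the centers are dense, those terms can be controlled, with the following result.

**Proposition 1.** *There is $\theta_1>0$ such that $h(c)\le\theta_1\Delta$ implies $F\le KS$. In particular, for $\epsilon=0$, every stationary point with $h(c)\le\theta_1\Delta$ has zero error.*

A grid of $O(q^nm)$ centers satisfies the hypothesis. The conclusion excludes irrelevant saddle points as well as irrelevant local minimizers.

Proposition 1 is not by itself a convergence theorem, because training might open gaps between the centers. We next replace its hypothesis by one that every descent method preserves.

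## 4 The Level Set of the Least-Squares Step

Given initial centers $c^0$, let

$$\mathcal L=\{(w,c): E(w,c)\le \min_{w'}E(w',c^0)\}.$$

A descent method for $E$ that begins with an exact step in $w$ never leaves $\mathcal L$.

**Proposition 2.** *Suppose that $s<3$, and let $\kappa=\alpha(5-s)/(3-s)$. There are $\theta_2,\theta_3>0$ such that, with*

$$F_*=\theta_2\,a^2(\Delta q^{-\kappa})^{2s},\qquad h_*=\theta_3(F_*/m)^{1/(2s)},$$

*the following hold for every $M$.*

*i. If $F(w,c)\le F_*$, then $F\le KS$.*

*ii. If $c^0\in D^M$, $h(c^0)\le h_*$ and $\epsilon\le1/K$, then $\min_wE(w,c^0)\le F_*/2$. Hence every stationary point in $\mathcal L$ has $F\le K\epsilon$.*

For an evenly spread teacher with comparable weights, $F_*$ has order $m^{-2s/n}$, and a grid with

$$M=O\big(m^{1+n/(2s)}\big) \tag{4.1}$$

centers satisfies $h(c^0)\le h_*$. Centers sampled from the inputs in $D$ need an additional logarithmic factor. The next proposition shows that neither order can be improved.

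**Proposition 3.** *Let $m=k^n$ for an integer $k\ge2$, let $M\ge m$, and let $c^0$ be arbitrary. There is a teacher with all $a_j=1$, $\Delta=1/(3k)$ and $q\le3\sqrt n$ such that:*

*i. $F(w,c^0)\gtrsim m\,M^{-2s/n}$ for every $w$.*

*ii. For every sufficiently small $\epsilon>0$, $E$ has a stationary point with $m^{-2s/n}\lesssim F\le E\lesssim m^{-2s/n}$.*

*Consequently, $\mathcal L$ contains an irrelevant stationary point if $M\le\theta\,m^{1+n/(2s)}$.*

**Remark 1.** Assertion i also measures the value of supervision. With fixed centers, an error $\delta$ requires a number of units of order at least $(m/\delta)^{n/(2s)}$ in the worst case. The number in equation 4.1 does not depend on the accuracy.

**Remark 2.** The assumption $s<3$ is used to handle the Taylor terms of degree at most $s$ of a potential $g$ at the teacher centers. A small error forces a trained center close to each $z_j$, and its stationarity makes the constant and linear terms small. Euler's identity cancels the quadratic term. The same cancellation cannot also remove a cubic term.

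## 5 Training on a Finite Sample

Let $(x^p,t^p)$, $p=1,\dots,P$, be independent and identically distributed, with $x^p\sim\rho$ and $t^p=t_\sigma(x^p)+\nu^p$. Given $x^p$, the noise $\nu^p$ has mean zero and variance at most one. The training error is

$$\hat E(w,c)=\frac1P\sum_{p=1}^P\big(y_\sigma(x^p;w,c)-t^p\big)^2+\epsilon(\|w\|^2+\|c\|^2).$$

Up to normalization, this is the objective of Buzzi et al. (2001). Their algorithms 1, 2 and 3 all set $w^{k+1}=\arg\min_w\hat E(w,c^k)$ and then update the centers without increasing $\hat E$. Algorithm 2 does at least as well as a line search along $-\nabla_c\hat E$. Their propositions 1 through 3 show that, for $\epsilon>0$ and a continuously differentiable basis function, limit points exist and are stationary.

**Proposition 4.** *There are polynomials $p_1,p_2,p_3$ with the following property. Let $\tau\in(0,1)$ and*

$$0<\epsilon\le\frac1{p_1(Q)},\qquad 0<\sigma\le\frac1{p_2(Q/(\epsilon\tau))},\qquad P\ge p_3\big(Q/(\epsilon\tau\sigma)\big).$$

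*With probability at least $1-\tau$, the following hold for every $c^0\in D^M$ and every limit point $(\bar w,\bar c)$ of any of the three algorithms.*

*i. If $s<3$ and $h(c^0)\le h_*$, then $F_\sigma(\bar w,\bar c)\le K\epsilon$.*

*ii. Under the hypotheses of i, algorithm 2 with a fixed Armijo rule produces a point with $F_\sigma\le K\epsilon$ in a number of iterations polynomial in $Q/(\epsilon\tau\sigma)$.*

*iii. For any $s>1$, if $h(\bar c)\le\theta_1\Delta$, then $F_\sigma(\bar w,\bar c)\le K\epsilon$.*

The proof of assertion i uses only the first least-squares step, the monotonicity of $\hat E$, and the stationarity of limit points. It therefore applies to any other method with these three properties.

## 6 Conclusion

For realizable data, a small shape parameter and $1<s<3$, the exact step in the weights has a global effect. From sufficiently dense centers, it moves the network below every irrelevant stationary point, and convergence to stationarity then implies learning. Equation 4.1 gives the exact order of the width needed for this to happen, for evenly spread teachers with comparable weights.

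Several questions remain open. For the multiquadric with $n\ge4$, our guarantee requires the centers to be dense at the limit, and we do not know whether proposition 2 holds. We do not treat a fixed $\sigma$ as $\epsilon\to0$, or light-tailed inputs when $\alpha$ is not even. The constants depend on $n$ and have not been estimated.

Finally, proposition 3 concerns the level set. It does not show that a particular algorithm is trapped at smaller widths, and proposition 1 leaves open the possibility that $O(m)$ centers suffice for gradient descent.

## Appendix A

Here we derive the dilation identity. We write $\|\cdot\|_r$ for the norm of the Sobolev space $H^r(\mathbb R^n)$. Fix $(w,c)$ and put

$$\mu=\sum_ja_j\delta_{z_j}-\sum_iw_i\delta_{c_i},\qquad u=\phi*\mu,\qquad g=\phi*(\rho u).$$

Since $s>1$, we have $u\in H^1_{\rm loc}$ and $g\in C^1$. Direct calculation gives

$$F=\langle\mu,g\rangle,\qquad g(c_i)=\epsilon w_i-\tfrac12\partial_{w_i}E,\qquad w_i\nabla g(c_i)=\epsilon c_i-\tfrac12\nabla_{c_i}E. \tag{A.1}$$

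In particular, $|g(c_i)|^2\lesssim S$.

The function $\phi$ is a fundamental solution of an operator $\Lambda$ whose symbol is a nonzero real multiple of $\|\xi\|^\alpha$. That is, $\phi*\Lambda f=f$ for $f\in C_c^\infty$ (Gel'fand & Shilov, 1964). Off the diagonal, the kernel of $\Lambda$ is a multiple of $\|x-y\|^{-n-\alpha}$, and it vanishes when $\alpha$ is even.

Fix $\zeta\in C_c^\infty$, equal to 1 near $D$ and supported where $\rho$ is bounded below. Let $U=\zeta u$ and $G=\zeta g$.

**Lemma 1.**

*i. $\|U\|_0+\|G\|_\alpha\lesssim\sqrt F$.*

*ii. On $D$ we have $\Lambda G=\rho u-k_0$, where $\|k_0\|_{C^1(D)}\lesssim\sqrt F$.*

*iii. If $f\in H^{\alpha-1}$ is supported in the interior of $D$, then $|\langle\mu,f\rangle-\langle U,\Lambda f\rangle|\lesssim\sqrt F\,\|f\|_0$. Hence $|\langle\mu,f\rangle|\lesssim\sqrt F\,\|f\|_\alpha$.*

**Proof.** The bound on $U$ is immediate. Condition 1 gives

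$$\|\rho u\|_0+\int(1+\|x\|)^{\max(\beta,0)}|u|\rho\,dx\lesssim\sqrt F .$$

Split $\rho u$ into its parts inside and outside a fixed large ball. On the support of $\zeta$, the first part is convolved with a smooth truncation of $\phi$, whose Fourier transform is $O((1+\|\xi\|)^{-\alpha})$. The second part contributes a smooth function with derivatives $O(\sqrt F)$. This proves i.

By Fubini's theorem, $\int|g|(1+\|x\|)^{-n-\alpha}dx\lesssim\sqrt F$ and $\Lambda g=\rho u$. The form of the kernel then gives ii, with $k_0=\Lambda((1-\zeta)g)$.

For smooth $f$, we have $\langle\mu,f\rangle=\int u\,\Lambda f$. The contribution of $(1-\zeta)u$ is zero if $\alpha$ is even. Otherwise it is at most a constant times $\|f\|_0\int|u|(1+\|x\|)^{-n-\alpha}dx$, which is $O(\sqrt F\|f\|_0)$ by equation 2.1. The bound extends by density, since $\alpha-1>n/2$ and $U\in H^1$. ∎

We also use the following sampling inequality. For real $\alpha>n/2$ and finite nonempty $X\subset D$,

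$$\|v\|_{L^2(D)}\lesssim h(X)^\alpha\|v\|_\alpha+\max_X|v|. \tag{A.2}$$

It is proved for small $h(X)$ by Arcangéli, López de Silanes, and Torrens (2007), and it is trivial otherwise.

### A.1 Splitting by scale

Let $\mathcal R=\{2^{-i}\Delta/8:i\ge0\}$. Let $B_R$ be the union of the balls $B(z_j,R)$, and let $A_R=B_{2R}\setminus B_R$. For $R\le\Delta/8$ define

$$[v]_{k,R}=R^{k-s}\Big(\sum_j\sup_{B(z_j,2R)}|\nabla^kv|^2\Big)^{1/2}.$$

Put $N=\lceil\alpha\rceil\ge2$. Interpolation between $H^0$ and $H^N$ shows that every smooth $f$ vanishing outside $B_{2R}$ satisfies

$$\|f\|_\alpha\lesssim\sum_{k\le N}[f]_{k,R}. \tag{A.3}$$

Choose a smooth $\eta$ supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,N$. With $\eta_R=R^{-n}\eta(\cdot/R)$, let

$$L_R=\eta_R*G,\qquad H_R=G-L_R .$$

Let $\gamma=\frac12\min(1,s-1)$ and

$$e(R)=\Big\|\,\|\xi\|^\alpha\min\big(R\|\xi\|,(R\|\xi\|)^{-1}\big)^\gamma\,\hat G\,\Big\|_0 .$$

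By lemma 1, $\sum_{R\in\mathcal R}e(R)^2\lesssim F$. Since $|1-\hat\eta(\xi)|\lesssim\min(1,\|\xi\|^{\alpha+1})$, we also have

$$R^{-\alpha}\big\|(1+R\|\xi\|)^{\alpha-\gamma}\hat H_R\big\|_0\lesssim e(R). \tag{A.4}$$

**Lemma 2.** *For $R\in\mathcal R$ and $k\le N+1$,*

$$[H_R]_{0,R}+[H_R]_{1,R}+[L_R-L_{2R}]_{k,R}\lesssim e(R),\qquad [L_R]_{k,R}\lesssim R^{-\alpha}\|g\|_{L^2(D)} .$$

**Proof.** Sobolev's inequality on disjoint balls, after rescaling, gives

$$[v]_{k,R}\lesssim R^{-\alpha}\|(1+R\|\xi\|)^r\hat v\|_0\qquad\text{for } r>k+n/2 .$$

For $H_R$, take $r=\alpha-\gamma>1+n/2$ and use equation A.4. For $L_R-L_{2R}$, note that $\hat\eta(\xi)-\hat\eta(2\xi)$ is $O(\|\xi\|^{\alpha+1})$ at the origin and decays rapidly. The last bound follows from the Cauchy–Schwarz inequality on the disjoint balls $B(z_j,3R)\subset D$. ∎

### A.2 The identity

Let $\chi_0$ be smooth, with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. For $R\in\mathcal R$, put

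$$\chi=\sum_j\chi_0\Big(\frac{x-z_j}R\Big),\qquad V=\sum_j\chi_0\Big(\frac{x-z_j}R\Big)(x-z_j),\qquad T_Rv=V\cdot\nabla v-2\chi v .$$

**Lemma 3.** *There are numbers $b(R)\ge0$ with $\sum_{R\in\mathcal R}b(R)^2\lesssim F$ such that, for every $R\in\mathcal R$,*

$$F\lesssim\sqrt F\,\big(b(R)+\|T_RL_R\|_\alpha\big)+MS .$$

**Proof.** We evaluate $\langle\mu,T_Rg\rangle$ in two ways. First, $V(z_j)=0$ and $\chi(z_j)=1$, so equation A.1 gives

$$\langle\mu,T_Rg\rangle=-2F-2\sum_i(1-\chi(c_i))w_ig(c_i)-\sum_iV(c_i)\cdot w_i\nabla g(c_i)\le-2F+CMS. \tag{A.5}$$

Here we dropped the nonpositive term $-2\epsilon\sum_i(1-\chi(c_i))w_i^2$ and used the fact that $V$ vanishes outside $D$.

Second, we compute the contribution of $H_R$. Let $W=\Lambda H_R$, so that $\|W\|_0\lesssim\sqrt F$. Let $P_{kl}$ be the Fourier multiplier $\xi_k\xi_l/\|\xi\|^2$. We claim that

$$\Lambda T_RH_R=V\cdot\nabla W-2\chi W+\alpha\sum_{k,l}(\partial_kV_l)P_{kl}W+Z,\qquad\|Z\|_0\lesssim e(R). \tag{A.6}$$

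To see this, rescale so that $R=1$. All derivatives of $V$ and $\chi$ are then bounded, uniformly in the teacher. Replace the symbol of $\Lambda$ by a smooth symbol $\lambda$ that agrees with it for $\|\xi\|\ge1$. The composition formula for pseudodifferential operators gives the symbol

$$(iV\cdot\xi-2\chi)\lambda+\sum_{k,l}(\partial_kV_l)\,\xi_l\,\partial_k\lambda ,$$

up to a remainder that is bounded from $H^{\alpha-1}$ to $L^2$ (Hörmander, 1985, section 18.1). For $\|\xi\|\ge1$ we have $\xi_l\partial_k\lambda=\alpha\lambda\,\xi_k\xi_l/\|\xi\|^2$. The changes made at $\|\xi\|\le1$ produce operators bounded on $L^2$. Scaling back gives $\|Z\|_0\lesssim R^{-\alpha}\|(1+R\|\xi\|)^{\alpha-1}\hat H_R\|_0$, and equation A.4 proves the claim.

By lemma 1, on $D$ we have $W=\rho u-W_0$, where $W_0=k_0+\eta_R*\Lambda G$. Thus

$$\|W_0\|_{L^2(B_{2R})}+R\|\nabla W_0\|_{L^2(B_{2R})}\lesssim (R/\Delta)^{n/2}\sqrt F+d(R),$$

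where $d(R)^2=R^{-n}\sum_j\|\Lambda G\|_{L^1(B(z_j,4R))}^2$. Splitting each ball into dyadic annuli gives

$$d(R)\lesssim\sum_{i\ge0}2^{-in/2}\|\Lambda G\|_{L^2(A_{2^{1-i}R})} .$$

Young's inequality then yields $\sum_Rd(R)^2\lesssim F$. The annuli $A_R$ are disjoint, so

$$b(R)=e(R)+d(R)+\|U\|_{L^2(A_R)}+\big(R+(R/\Delta)^{n/2}\big)\sqrt F$$

has the required square sum.

Now pair equation A.6 with $U$, and let $F_{\rm in}=\int_{B_R}u^2\rho$. On $B_R$ we have $\chi=1$ and $\partial_kV_l=\delta_{kl}$, and $\sum_kP_{kk}$ is the identity. The last three terms of equation A.6 therefore contribute $(\alpha-2)F_{\rm in}+O(\sqrt F\,b(R))$.

In the first term, $W$ can be replaced by $\rho u$ at the cost of another $O(\sqrt F\,b(R))$. Integration by parts gives

$$\int u\,V\cdot\nabla(\rho u)=\tfrac12\int u^2\,(V\cdot\nabla\rho-\rho\operatorname{div}V)=-\tfrac n2F_{\rm in}+O(\sqrt F\,b(R)).$$

Equation A.4 also gives $\|T_RH_R\|_0\lesssim e(R)$. By assertion iii of lemma 1,

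$$\langle\mu,T_RH_R\rangle=(s-2)F_{\rm in}+O(\sqrt F\,b(R)),\qquad|\langle\mu,T_RL_R\rangle|\lesssim\sqrt F\,\|T_RL_R\|_\alpha .$$

Since $T_Rg=T_RH_R+T_RL_R$, we can compare these estimates with equation A.5. The lemma follows from $2F+(s-2)F_{\rm in}\ge\min(2,s)F\ge F$. ∎

## Appendix B

**Proof of Proposition 1.** Equations A.2 and A.3, together with lemmas 1 and 2, give

$$\|T_RL_R\|_\alpha\lesssim R^{-\alpha}\|g\|_{L^2(D)}\lesssim(h(c)/R)^\alpha\sqrt F+R^{-\alpha}\sqrt S .$$

Among the $J$ largest scales in $\mathcal R$, there is one with $b(R)^2\lesssim F/J$. At that scale, lemma 3 gives

$$F\lesssim\big(J^{-1/2}+(2^J\theta_1)^\alpha\big)F+(2^J/\Delta)^\alpha\sqrt{FS}+MS .$$

Choose $J$ large and then $\theta_1$ small, so that the first term is absorbed on the left. It follows that $F\le KS$. ∎

Two further estimates are needed. For $r\le\Delta/4$ and $I\subset\{1,\dots,m\}$, lemma 1 and equation A.3 give

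$$\Big|\Big\langle\mu,\sum_{j\in I}\chi_0\big(2(\cdot-z_j)/r\big)\Big\rangle\Big|\lesssim|I|^{1/2}r^{-s}\sqrt F. \tag{B.1}$$

Next, suppose that $w$ minimizes $E(\cdot,c)$. Then $g(c_i)=\epsilon w_i$. Using equation A.1, lemma 2 and equation A.2, we find for every $R\in\mathcal R$ that

$$F+\epsilon\|w\|^2=\sum_ja_jg(z_j)\lesssim\sqrt m\,R^s\Big((1+h(c)/R)^\alpha\sqrt F+R^{-\alpha}\epsilon\|w\|\Big).$$

Therefore

$$F+\epsilon\|w\|^2\lesssim m\Big(R^{2s}(1+h(c)/R)^{2\alpha}+\epsilon R^{-n}\Big). \tag{B.2}$$

**Proof of Proposition 2.** Let $r=\theta''\Delta q^{-\kappa}$, where $\theta''\le1/4$ is fixed below.

*Step 1: a nearby center.* Apply equation B.1 with $I=\{j\}$. If $\theta_2$ is small in terms of $\theta''$, the hypothesis $F\le F_*$ makes the left side at most $a/2$. Hence some center $x_j\in\{c_1,\dots,c_M\}$ lies within $r$ of $z_j$ and has a weight of modulus at least $a/(2M)$. By equation A.1,

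$$\sum_j\big(|g(x_j)|^2+\|\nabla g(x_j)\|^2\big)\le KS. \tag{B.3}$$

Let $\Theta=\Delta^{-\alpha}\|g\|_{L^2(D)}$. Since $h(\{x_j\})\le2q\Delta$, equation A.2 gives

$$\Theta\lesssim q^\alpha\sqrt F+\sqrt{KS}. \tag{B.4}$$

*Step 2: derivatives of $L_R$.* Write $L_R=L_{\Delta/8}+\sum(L_{R'}-L_{2R'})$, where the sum is over $R'\in\mathcal R$ with $R\le R'<\Delta/8$. Since $[v]_{k,R}\le(R/R')^{k-s}[v]_{k,R'}$, lemma 2 gives

$$[L_R]_{k,R}\lesssim(R/\Delta)^{k-s}\Theta+\sum_{R'\ge R}(R/R')^{k-s}e(R').$$

Put $e'(R)=\sum_{R'\ge R}(R/R')^{3-s}e(R')$. Because $s<3$, we have $\sum_Re'(R)^2\lesssim F$. Moreover,

$$[L_R]_{2,R}\lesssim\frac\Delta R(\Theta+\sqrt F),\qquad[L_R]_{k,R}\lesssim\Big(\frac R\Delta\Big)^{3-s}\Theta+e'(R)\quad(3\le k\le N+1). \tag{B.5}$$

*Step 3: cancellation of the quadratic term.* On $B(z_j,2R)$ we have $T_RL_R=\chi\ell$, where $\ell=((x-z_j)\cdot\nabla-2)L_R$. Differentiation gives

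$$\nabla^k\ell=((x-z_j)\cdot\nabla+k-2)\nabla^kL_R .$$

For $k\ge2$, this involves only derivatives of $L_R$ of order at least three. Also $\ell(z_j)=-2L_R(z_j)$ and $\nabla\ell(z_j)=-\nabla L_R(z_j)$. For $R\ge r$, Taylor's formula gives

$$|L_R(z_j)|+R\|\nabla L_R(z_j)\|\lesssim|L_R(x_j)|+R\|\nabla L_R(x_j)\|+rR\sup_{B(z_j,2R)}|\nabla^2L_R| .$$

At $x_j$ we write $L_R=g-H_R$, and use equation B.3 and lemma 2. By equation A.3,

$$\|T_RL_R\|_\alpha\lesssim\sqrt{KS}+e(R)+\frac rR[L_R]_{2,R}+\sum_{k=3}^{N+1}[L_R]_{k,R}.$$

Here the factor $R^{-s}\le r^{-s}$ has been included in $K$.

*Step 4: choice of scale.* Inserting the last bound and equations B.4 and B.5 into lemma 3, we obtain, for all $R\in\mathcal R$ with $R\ge r$,

$$F\lesssim\sqrt F\,\big(b(R)+e'(R)\big)+q^\alpha\Big(\Big(\frac R\Delta\Big)^{3-s}+\frac{r\Delta}{R^2}\Big)F+\sqrt{FKS}+KS .$$

Among the $J$ largest scales not exceeding $\theta'\Delta q^{-\alpha/(3-s)}$, choose one with $(b(R)+e'(R))^2\lesssim F/J$. It satisfies $R\ge r$ when $\theta''$ is small. Since $\kappa=\alpha+2\alpha/(3-s)$, the first two terms are then at most a constant times

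$$\big(J^{-1/2}+(\theta')^{3-s}+4^J\theta''/(\theta')^2\big)F .$$

Choose $J$ large, then $\theta'$ small, then $\theta''$ small, and finally $\theta_2\le1$ as required in step 1. These two terms are absorbed on the left, which proves assertion i.

For assertion ii, use equation B.2 with $R\in\mathcal R$ and $h_*/2<R\le h_*$. This gives

$$\min_wE(w,c^0)\lesssim\theta_3^{2s}F_*+\epsilon\,(mh_*^{-n}+M).$$

The minimum is therefore at most $F_*/2$ when $\theta_3$ is small and $\epsilon\le1/K$. At a stationary point in $\mathcal L$ we have $S\le\epsilon(1+E)\le2\epsilon$, and assertion i applies. ∎

**Proof of Proposition 3.** Divide $D$ into $m$ cubes of side $1/k$. In each, place one $z_j$ in the concentric cube of side $1/(3k)$. Any such choice is compatible with the stated $\Delta$ and $q$.

At least half of the open cubes contain at most $2M/m$ points of $c^0$. In those cubes, a comparison of volumes lets us choose $z_j$ at distance at least $r=\theta'M^{-1/n}\le\Delta/4$ from every point of $c^0$. Equation B.1 for these indices gives $m\lesssim\sqrt m\,r^{-s}\sqrt F$, which is assertion i.

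For assertion ii, divide the $M$ units into $m-1$ nonempty groups. Minimize the coercive function $E$ over the subspace on which all units of a group have the same weight and center. (Duplicating units to obtain stationary points goes back to Fukumizu and Amari, 2000.) At the minimizer, $\nabla E$ is orthogonal to this subspace. By symmetry it also lies in the subspace, so it vanishes.

This point has at most $m-1$ distinct centers, so some ball $B(z_j,\Delta/4)$ contains none. Equation B.1 then gives $F\gtrsim\Delta^{2s}$.

For the upper bound, place the groups at $z_2,\dots,z_m$, where they reproduce those teacher units exactly. These points have $h\lesssim\Delta$. Apply equation B.2, with $\epsilon=0$ and $R=\Delta/8$, to the teacher consisting of the single unit at $z_1$. It shows that the same centers approximate this unit with error $O(\Delta^{2s})$. Hence the minimum of $E$ on the subspace is $O(\Delta^{2s})$ for small $\epsilon$.

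The last statement follows by comparing assertions i and ii. ∎

## Appendix C

**Proof of Proposition 4.** We show that $\hat E$ is close to $E$ in the $C^1$ norm, up to an additive constant, on a ball containing the iterates.

Let $w^\circ$ minimize $E(\cdot,c^0)$. The mean of $(t^p)^2$ is $O(m^2)$. Compare with $w=0$ and use Markov's inequality. With probability at least $1-\tau/3$, the point $(w^\circ,c^0)$ and all iterates from $(w^1,c^0)$ onward lie in the ball of radius $B$, where $B^2=C(m^2+M)/(\epsilon\tau)$.

Define

$$\Gamma_\sigma(v,v')=\int\phi_\sigma(x-v)\phi_\sigma(x-v')\rho\,dx,\qquad \hat\Psi(v)=\frac1P\sum_p\nu^p\phi_\sigma(x^p-v),$$

and let $\hat\Gamma$ be the sample version of $\Gamma_\sigma$. Then

$$\hat E-\frac1P\sum_p(\nu^p)^2-E=\iint(\hat\Gamma-\Gamma_0)\,d\mu\,d\mu+2\int\hat\Psi\,d\mu,\qquad F_\sigma-F=\iint(\Gamma_\sigma-\Gamma_0)\,d\mu\,d\mu. \tag{C.1}$$

Fix $0<\omega<\min(1,s-1,n/2)$. Treating $\|x\|\le\sqrt\sigma$ and $\|x\|>\sqrt\sigma$ separately, we find, for $k=0,1$ and $\sigma\le1$,

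$$|\nabla^k(\phi_\sigma-\phi)(x)|\lesssim\sigma^{\omega/2}\|x\|^{-\omega}(1+\|x\|^{\beta-k}).$$

The right side is locally square integrable. Hence, for $\|v\|,\|v'\|\le B$, the $C^1$ norm of $\Gamma_\sigma-\Gamma_0$ is at most $\sigma^{\omega/2}$ times a polynomial in $B$.

Each derivative of $\phi_\sigma(x-v)$ of order at most $n+2$ is bounded by $(1+\|x\|)^{\max(\beta,0)}$ times a polynomial in $B/\sigma$. By the moment assumption, on the same region the expected squared $H^{n+2}$ norms of $\hat\Gamma-\Gamma_\sigma$ and $\hat\Psi$ are at most $1/P$ times such a polynomial. These functions have at most $2n$ variables, so Sobolev's inequality controls their $C^1$ norms.

Put $\lambda=\epsilon/B$. By Markov's inequality, we can choose $p_2$ and $p_3$ so that, with probability at least $1-\tau/3$, both differences in equation C.1 have $C^1$ norm at most $\lambda$ on the ball. This event does not depend on $c^0$.

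Every iterate satisfies $\hat E\le\hat E(w^1,c^0)\le\hat E(w^\circ,c^0)$, and therefore

$$E\le E(w^\circ,c^0)+2\lambda\le K. \tag{C.2}$$

The same holds at limit points. At any of these points where $\|\nabla\hat E\|\le\lambda$, we have $\|\nabla E\|\le2\lambda$, and so $S\le K\epsilon$.

Under the hypotheses of assertion i, proposition 2 gives $E(w^\circ,c^0)\le F_*/2$. Choose $p_1$ so that also $\epsilon\le F_*/4$. Equation C.2 then gives $F\le F_*$. By proposition 2, $F_\sigma\le F+\lambda\le K\epsilon$ at every iterate or limit point with $\|\nabla\hat E\|\le\lambda$. Limit points are stationary for $\hat E$, so assertion i follows. Assertion iii follows in the same way from proposition 1.

Finally, with probability at least $1-\tau/3$, Markov's inequality bounds $\hat E$ and its first two derivatives on the ball of radius $B+1$ by a polynomial $\Pi\ge1$ in $Q/(\epsilon\tau\sigma)$. The Armijo step size is then at least a constant times $1/\Pi$. Since $\nabla_w\hat E(w^{k+1},c^k)=0$, every iteration with $\|\nabla\hat E(w^{k+1},c^k)\|>\lambda$ decreases $\hat E$ by at least a constant times $\lambda^2/\Pi$. There are $O(\Pi^2/\lambda^2)$ such iterations, which proves assertion ii. ∎
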